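# The exponent of spectral concentration and the Hilbert transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to 1 the leading eigenvalues of the spectral concentration operator are, when the space mask is a bounded Lipschitz domain and the Fourier mask is a convex body dilated by a large factor $c$. Up to powers of $c$ the distance is $e^{-2\rho c}$, where $1/\rho$ is the best constant in a weak-type inequality for Hilbert transforms of vector-valued point masses. For symmetric convex masks, $1/\rho$ is comparable to an $L^2$ norm of the Hilbert transform, uniformly in the dimension $d$. Among symmetric polar pairs, only ellipsoids reach the maximum $\rho=1$. For the cube and the cross-polytope, $\rho\sim\pi/(2\log d)$, whereas inscribed ellipsoids give at most $d^{-1/2}$. We also give a planar domain on which the varying masks algorithm, applied to the continuous operator with homothetic masks, accepts a vector almost orthogonal to the leading eigenfunctions unless its tolerance is exponentially small.

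## 1. Introduction

The concentration problem of Slepian, Pollak and Landau [SP] asks how much of the energy of a band-limited function can lie in a given region. For bounded sets $\Omega_S,\Omega_F\subset\mathbb R^d$ and a bandwidth $c>0$, it leads to the eigenvalue problem
$$
\lambda\psi(x)=\frac1{(2\pi)^d}\int_{\Omega_S}\Big(\int_{c\Omega_F}e^{i\xi\cdot(x-y)}\,d\xi\Big)\psi(y)\,dy=:(\mathcal K_c\psi)(x),\qquad x\in\Omega_S .
$$
We write $1>\lambda_1(c)\ge\lambda_2(c)\ge\cdots$ for the eigenvalues. When both sets are $[-1,1]$, Fuchs [Fu] proved that
$$
1-\lambda_1(c)\sim4\sqrt{\pi c}\;e^{-2c}.
$$
Slepian [Sl] treated balls. Both analyses use a differential operator that commutes with $\mathcal K_c$.

Faou and Le Hénaff [FL] extended this commutation to quadratic domains. For general shapes, they observed that the clustering of eigenvalues near 1 defeats standard eigensolvers, and they proposed the *varying masks algorithm*, which shrinks the masks to separate the eigenvalues. Its error estimate [FL, Lemma 6] is a tolerance divided by a spectral gap. The scope of the method thus depends on the width of the cluster.

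For general domains, the available estimates leave the constant in the exponent undetermined. Jaming's extension [Ja] of Nazarov's uncertainty principle gives $1-\lambda_1(c)\ge C^{-1}e^{-Cc}$. Kulikov and Larsen [KL] count the eigenvalues in $(\varepsilon,1-\varepsilon]$ down to $\varepsilon=\alpha^{-c}$, and show that none exceeds $1-\alpha^{-c}$, for an unspecified $\alpha$. We refer to [KL] for earlier work on the counting function.

The results of this paper are the following.

- For a bounded Lipschitz domain $\Omega_S$, possibly with holes, and a convex body $\Omega_F$, we give a geometric formula for a number $\rho$ such that $1-\lambda_n(c)=e^{-2\rho c+O(\log c)}$ for each fixed $n$. The first $o(c^d)$ eigenvalues all have this exponent (Theorem 1).
- For symmetric convex masks, we compare $1/\rho$ with the norm of the Hilbert transform between two normed spaces (Theorem 2). Quadratic domains are the only extremal symmetric polar pairs (Theorem 3). Comparison with inscribed ellipsoids can underestimate $\rho$ by a factor of order $\sqrt d/\log d$ (Theorem 4).
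- We locate the leading eigenfunctions. For a union of two discs, we deduce that the varying masks algorithm with homothetic masks needs an exponentially small tolerance (Theorem 5).

Several of our tools have precedents. Extremal subharmonic majorants for functions of exponential type in one variable were studied by Levin [Le]. Analytic discs with poles appear in the formula of Lárusson and Sigurdsson [LS] for the Siciak–Zahariuta function. The correspondence between Hilbert transform inequalities and plurisubharmonic functions is developed by Osękowski and Yaroslavtsev [OY], following Burkholder's work on martingales [Bu]. Band-limited functions are built from plurisubharmonic weights in Cohen [Co]. Our main step is to identify the extremal problem that governs $\mathcal K_c$, by turning analytic discs into real rational curves (Lemma 4).

### 1.1. Notations

The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its Haar probability measure, written $|\cdot|$. For a function $v$ on the closed unit disc, $\int_{\mathbb T}v$ is the mean of $v(e^{i\theta})$. Points of $\mathbb C^d$ are written $z=x+iy$, and $z\cdot z=\sum z_j^2$. A convex body is a compact convex set with nonempty interior. In Sections 2 and 4, constants $C$ may depend on the masks. In Section 3 they are absolute.

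## 2. Derivation of the concentration exponent

**Assumption 1.** The set $\Omega_F$ is a convex body. The set $\Omega_S$ is nonempty, bounded and open, and its complement is a union of congruent copies of one convex body $Q$.

The condition on $\Omega_S$ holds for bounded Lipschitz domains, with $Q$ a small cone. Put $E=\mathbb R^d\setminus\overline{\Omega_S}$. The interior of each copy of $Q$ lies in $E$, so the complement of $\Omega_S$ is $\overline E$. Translating $\Omega_F$ does not change the eigenvalues, and we assume that $0$ is interior to $\Omega_F$. Set
$$
h(y)=\max_{\xi\in\Omega_F}(-\xi\cdot y).
$$

Let $PW_c$ be the space of $L^2$ functions with Fourier transform supported in $c\Omega_F$. They are entire, and the Cauchy–Schwarz inequality gives
$$
|f(x+iy)|\le Cc^{d/2}e^{ch(y)}\|f\|_{L^2}.\tag{1}
$$
Exchanging the two projections that define $\mathcal K_c$ preserves the nonzero eigenvalues. Hence
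$$
1-\lambda_n(c)=\min_{\substack{V\subset PW_c\\ \dim V=n}}\ \max_{0\ne f\in V}\ \frac{\|f\|^2_{L^2(\overline E)}}{\|f\|^2_{L^2}} .\tag{2}
$$

We call *curve* a finite sum
$$
\gamma(\theta)=\sum_k a_k\cot\frac{\theta_k-\theta}{2},\qquad a_k\in\mathbb R^d,\qquad\sum_k a_k=0,
$$
with distinct poles $\theta_k\in\mathbb T$. It is the Hilbert transform of the measure $\sum a_k\delta_{\theta_k}$. Its *length* is $\ell(\gamma)=\sum_k h(a_k)$, the perimeter measured by $h$ of the closed polygon with sides $a_k$. The *concentration exponent* is
$$
\rho=\rho(\Omega_S,\Omega_F)=\sup_{x\in\Omega_S}\ \inf_{\gamma\neq0}\ \frac{\ell(\gamma)}{|\{\theta:\ x+\gamma(\theta)\notin\Omega_S\}|}.\tag{3}
$$
Thus $1/\rho$ is the best constant in a vector-valued form of the weak-type inequality of Loomis [Lo], once the base point $x$ is optimized.

**Theorem 1.** *Under Assumption 1 we have $0<\rho<\infty$, and there is $A=A(\Omega_S,\Omega_F)$ such that, for all $c$ and all integers $m$ with $1\le m\le c/A$,*
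$$
c^{-A}e^{-2\rho c}\ \le\ 1-\lambda_1(c)\ \le\ 1-\lambda_{m^d}(c)\ \le\ (c/m)^{Am}e^{-2\rho c}.
$$
*In particular, $1-\lambda_n(c)=e^{-2\rho c+O(\log c)}$ for fixed $n$, and $1-\lambda_n(c)=e^{-2\rho c+o(c)}$ when $n=o(c^d)$.*

### 2.1. Properties

By its definition, $\rho$ increases with both masks. It is invariant under translation of either mask, and under $(\Omega_S,\Omega_F)\mapsto(M^{-1}\Omega_S,M^T\Omega_F)$ for invertible $M$.

A curve is the boundary value of the rational map
$$
\Gamma(\zeta)=i\sum_k a_k\frac{\zeta_k+\zeta}{\zeta_k-\zeta},\qquad\zeta_k=e^{i\theta_k}.\tag{4}
$$
We have $\Gamma(0)=0$ and $\operatorname{Im}\Gamma=\sum a_kP_k$, where $P_k$ is the Poisson kernel with pole $\zeta_k$ and $P_k(0)=1$.

**Lemma 1.** *Let $f$ be entire, with $|f(z)|e^{-ch(y)}$ bounded. For every $x\in\mathbb R^d$ and every curve $\gamma$,*
$$
\log|f(x)|\le c\,\ell(\gamma)+\int_{\mathbb T}\log|f(x+\gamma)|.
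$$

*Proof.* The function $\log|f(x+\Gamma)|-c\sum h(a_k)P_k$ is subharmonic in the disc. It is bounded above because $h$ is sublinear. Away from the poles its boundary values are $\log|f(x+\gamma)|$. The mean value inequality and Fatou's lemma give the result. ∎

**Lemma 2** (Balls and chords).

a) *If $B(x_0,s)\subset\Omega_S$ and $B(0,t)\subset\Omega_F$, then $\rho\ge st$.*

b) *Let $x\in\Omega_S$ and $v\neq0$, and suppose that $x+\tau v\in E$ for $\tau\notin[-s,t]$. Then there is a curve of length $\frac12\sqrt{st}\,(h(v)+h(-v))$ such that $x+\gamma\in E$ almost everywhere.*

*In particular, $0<\rho<\infty$.*

*Proof.* For a), put $Z=(s,i(z-x_0))\in\mathbb C^{d+1}$ and $f(z)=\cosh(ct\sqrt{Z\cdot Z})$. Since
$$
2\big(\operatorname{Re}\sqrt{Z\cdot Z}\big)^2=|Z\cdot Z|+\operatorname{Re}(Z\cdot Z)\le2|\operatorname{Re}Z|^2=2(s^2+|y|^2),
$$
Lemma 1 applies to $f$. On $\mathbb R^d$ we have $|f|\le f(x_0)=\cosh(cst)$, and on $\overline E$ we have $|f|\le1$. Hence $|\{x_0+\gamma\notin\Omega_S\}|\log\cosh(cst)\le c\,\ell(\gamma)$. Divide by $c$ and let $c\to\infty$.

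For b), choose $\beta\in(0,\pi)$ with $\tan(\beta/2)=\sqrt{s/t}$. The curve with poles $\pm\beta$ and vectors $\pm\frac12\sqrt{st}\,v$ is
$$
\gamma(\theta)=\frac{\sqrt{st}\,\sin\beta}{\cos\theta-\cos\beta}\,v .
$$
The coefficient of $v$ lies outside $[-s,t]$ except at $\theta=0$ and $\theta=\pi$. ∎

We call $x\in\mathbb R^d$ a *center* if
$$
\rho\,|\{x+\gamma\in E\}|\le\ell(\gamma)\quad\text{for every curve }\gamma,\text{ including }\gamma=0.\tag{5}
$$
Since $E$ is open, Fatou's lemma shows that the left side is lower semicontinuous in $x$. Therefore the set $\mathcal C$ of centers is a closed subset of $\overline{\Omega_S}$. It is nonempty, because it contains every limit point of a maximizing sequence in (3).

### 2.2. The lower bound

**Lemma 3.** *For $c\ge2$ and $f\in PW_c$,*
$$
e^{-\rho c}\|f\|_{L^\infty}\le\max_{\overline E}|f|\le Cc^d\|f\|_{L^2(\overline E)}.
$$

*Proof.* The function $f$ tends to zero at infinity. Normalize it so that $\|f\|_{L^\infty}=|f(x)|=1$ for some $x\in\mathbb R^d$, and let $M=\max_{\overline E}|f|>0$. If $x\notin\Omega_S$, then $M=1$. Otherwise Lemma 1 gives
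$$
0\le c\,\ell(\gamma)+|\{x+\gamma\notin\Omega_S\}|\log M
$$
for all curves, and (3) yields $M\ge e^{-\rho c}$.

Take $x_1\in\overline E$ with $|f(x_1)|=M$, and a copy $Q'\subset\overline E$ of $Q$ that contains $x_1$. Put $R=\max_{\Omega_F}|\xi|$, $D=\operatorname{diam}Q$ and $k=\lceil(e^2RD+\rho+1)c\rceil$. Let $p$ be the Taylor polynomial of $f$ at $x_1$ of degree $k-1$. By Bernstein's inequality,
$$
|f-p|\le(cRD)^k/k!\le e^{-k}\le M/4\quad\text{on }Q'.
$$
Markov's inequality on a convex body [Wi] states that $\max_{Q'}|\nabla p|\le Ck^2\max_{Q'}|p|$. Since $\max_{Q'}|p|\ge M$, it follows that $|p|\ge M/2$ on a homothetic copy of $Q'$ of ratio $C^{-1}k^{-2}$ contained in $Q'$. On this copy $|f|\ge M/4$, which proves the second inequality. ∎

If $\|f\|_{L^\infty}=1$, then $\|f\|_{L^2}^2\le\operatorname{vol}(\Omega_S)+\|f\|^2_{L^2(\overline E)}$. Lemma 3 and (2) therefore give $1-\lambda_1(c)\ge C^{-1}c^{-2d}e^{-2\rho c}$. This is the lower bound of Theorem 1.

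### 2.3. The upper bound

We use the following theorem of Poletsky [Po]; see also [BS]. If $W:\mathbb C^d\to\mathbb R$ is upper semicontinuous and bounded below, then
$$
u(z)=\inf\Big\{\int_{\mathbb T}W\circ\varphi\ :\ \varphi:\mathbb C\to\mathbb C^d\text{ polynomial},\ \varphi(0)=z\Big\}\tag{6}
$$
is plurisubharmonic. We apply it with
$$
W(z)=h(y)-\rho\,\omega(z),\qquad\omega(x+iy)=\int_{\mathbb R}\mathbf 1_E(x+\tau y)\,\frac{d\tau}{\pi(1+\tau^2)} .
$$
The function $\omega$ is lower semicontinuous, so the theorem applies, and $-\rho\le u\le W\le h(y)$.

**Lemma 4.** *The function $u$ vanishes at every center. Moreover,*
$$
u(z)\le-\rho+Cr^{1/4}\quad\text{if }\operatorname{dist}(z,\overline E)\le r\le1.\tag{7}
$$
*In particular, $u=-\rho$ on $\overline E$ and $\mathcal C\subset\Omega_S$.*

*Proof.* Let $x_0$ be a center. Let $\varphi$ be a polynomial map with $\varphi(0)=x_0$, and put $g(\theta)=\operatorname{Im}\varphi(e^{i\theta})$. For $N>\deg\varphi$, let $\gamma_N$ have poles $\theta_k=2\pi k/N$ and vectors $a_k=g(\theta_k)/N$. These vectors sum to $\int_{\mathbb T}g=0$, so $\gamma_N$ is a curve. Its extension (4) satisfies
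$$
x_0+\Gamma_N(\zeta)=\frac{\varphi(\zeta)-\zeta^N\,\overline{\varphi(1/\bar\zeta)}}{1-\zeta^N}.
$$
Indeed, both sides are bounded at infinity and equal $x_0$ at the origin. Their only poles are the simple poles $\zeta_k$, with residues $-2i\zeta_ka_k$. On the circle the identity reads
$$
x_0+\gamma_N(\theta)=\operatorname{Re}\varphi(e^{i\theta})-g(\theta)\cot(N\theta/2).
$$
As $N\to\infty$, the pair $(\theta,N\theta)$ becomes equidistributed in $\mathbb T^2$. The cotangent of a uniform angle has the Cauchy distribution, and $E$ is open. Hence
$$
\liminf_N|\{x_0+\gamma_N\in E\}|\ge\int_{\mathbb T}\omega\circ\varphi,\qquad\lim_N\ell(\gamma_N)=\int_{\mathbb T}h(g).
$$
By (5), $\int_{\mathbb T}W\circ\varphi\ge0$. Thus $u(x_0)\ge0$, and $u(x_0)\le h(0)=0$.

It suffices to prove (7) for small $r$. Let $|z-x'|\le r$ with $x'\in\overline E$. A copy of $Q$ that contains $x'$ also contains a ball $B(x'+v,r_0)$, where $r_0$ is fixed and $|v|\le D$. By convexity, $B(x'+tv,tr_0)\subset E$ for $0<t\le1$. If $t\ge\sqrt r$, the point $x+tv+\tau y$ lies in this ball whenever $r(1+|\tau|)<r_0\sqrt r$. So $\omega(z+tv)\ge1-C\sqrt r$, and
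$$
u(z+tv)\le-\rho+C\sqrt r\qquad(\sqrt r\le t\le1).
$$
The subharmonic function $\zeta\mapsto u(z+\zeta v)$ is at most $C$ on the closed unit disc. In the disc slit along $[\sqrt r,1)$, the harmonic measure of the circle seen from $0$ is $\frac4\pi\arctan r^{1/4}$. The two-constants theorem gives (7). ∎

*End of the proof of Theorem 1.* Translate $\Omega_S$ so that $0$ is a center, and let $c$ be large.

**Step 1: one concentrated function.** Put $r=c^{-4}$. Let $u_r$ be the convolution of $u$ with a standard radial mollifier supported in the ball of radius $r$. It is plurisubharmonic, $u_r(0)\ge0$, and $|\nabla u_r|\le C/r$ for $|z|\le1$. Hence $cu_r\ge-C$ for $|z|\le c^{-5}$. Choose a smooth $\chi$ supported in this last ball and equal to 1 on the ball of half the radius, with $|\chi|\le1$ and $|\bar\partial\chi|\le Cc^5$.

Hörmander's theorem [Hö, Theorem 4.4.2], with the plurisubharmonic weight $\Phi=2cu_r+2d\log|z|$, provides a solution of $\bar\partial v=\bar\partial\chi$ such that
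$$
\int_{\mathbb C^d}\frac{|v|^2e^{-\Phi}}{(1+|z|^2)^2}\le C\int_{\mathbb C^d}|\bar\partial\chi|^2e^{-\Phi}\le Cc^{10}.
$$
Near $0$ the function $v$ is holomorphic and $|z|^{-2d}$ is not integrable, so $v(0)=0$. Thus $f=\chi-v$ is entire, $f(0)=1$, and
$$
\int_{\mathbb C^d}|f|^2e^{-2cu_r}(1+|z|^2)^{-d-2}\le Cc^{10}.
$$
The mean value inequality on balls of radius $r$ gives
$$
|f(z)|\le c^C(1+|z|)^{d+2}\exp\Big(c\sup_{B(z,2r)}u\Big).
$$
The supremum is at most $h(y)+Cr$ for all $z$. By (7), it is at most $-\rho+C/c$ for $z\in\overline E$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of $f$ is supported in $c\Omega_F$. Multiplying $f$ by a fixed Schwartz function in $PW_1$ with value 1 at the origin, we obtain
$$
f_0\in PW_{c+1},\qquad f_0(0)=1,\qquad\|f_0\|_{L^2(\overline E)}\le c^Ce^{-\rho c}.
$$

**Step 2: a space of dimension $m^d$.** Let $1\le m\le c$ and $s=m/(2c)$. For a polynomial $P$ of degree less than $m$ in each variable, put
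$$
T(z)=P\Big(\frac{e^{iz_1}-1}{s},\dots,\frac{e^{iz_d}-1}{s}\Big).
$$
The products $f_0T$ form a subspace of dimension $m^d$ of $PW_{c'}$, where $c'=c+1+C_1m$ and $[0,1]^d\subset C_1\Omega_F$. Normalize $P$ so that its largest coefficient has modulus one. Then $|T|\le(1+2/s)^{dm}$ on $\mathbb R^d$. By Mahler's inequality [Ma], the mean of $\log|P|$ over the unit torus is at least $-dm\log2$.

Substitute $z_j=-i\log(1+sw_j)$, with $w$ in the closed unit polydisc, so that $T(z)=P(w)$ and $|z|\le Cs$. The mean of $\log|f_0(z)|$ over the torus is at least $\log|f_0(0)|=0$. Hence $|f_0T|\ge2^{-dm}$ at some point with $|z|\le Cs$. By (1), $\|f_0T\|_{L^2}\ge c^{-C}e^{-Cm}$. Now (2) gives
$$
1-\lambda_{m^d}(c')\le c^C(Cc/m)^{2dm}e^{-2\rho c}.
$$
If $m\le c'/A$ with $A$ large, we can solve for $c$, and $c\ge c'/2$. We also have $e^{-2\rho c}\le e^{Cm}e^{-2\rho c'}$, $c'/m\ge e$ and $c'\le(c'/m)^m$. Increasing $A$ gives the upper bound at bandwidth $c'$. ∎

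**Remark 1.** The eigenvalues are unchanged when the two masks are exchanged. Theorem 1 therefore also covers a convex space mask with a bounded Lipschitz Fourier mask. For two convex masks it gives the identity $\rho(\Omega_S,\Omega_F)=\rho(\Omega_F,\Omega_S)$, up to taking interiors and closures, which is not apparent from (3).

## 3. Examples

In this section both masks are convex and symmetric about the origin. Then $h$ is a norm, and we write $\|\cdot\|_S$ for the norm whose open unit ball is $\Omega_S$. The masks form a *polar pair* if $h=\|\cdot\|_S$.

### 3.1. Comparison with the Hilbert transform

For $g:\mathbb T\to\mathbb R^d$, set
$$
\mathcal Hg(\theta)=\mathrm{p.v.}\int_{\mathbb T}g(t)\cot\frac{t-\theta}2 .
$$
Then $\mathcal Hg+ig$ is the boundary value of a holomorphic map that is purely imaginary at $0$. For $1<p<\infty$, let $H_p$ be the least constant such that
$$
\int_{\mathbb T}\|\mathcal Hg\|_S^p\le H_p^p\int_{\mathbb T}h(g)^p\quad\text{for all }g.
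$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all symmetric convex masks in every dimension and all $1<p<\infty$,*
$$
\frac1{CH_p}\le\rho\le\frac C{H_2}.
$$

The first inequality uses a Calderón–Zygmund decomposition. We keep track of its leading constant for use in Theorem 4.

**Lemma 5.** *Suppose that $\|\cdot\|_S\le Lh$. Let $0<\varepsilon<1$, and let $\gamma$ be a curve of length $\ell<\alpha$. There is a step function $g$ with $h(g)\le\alpha$, vanishing outside a set of measure $\ell/\alpha$, such that*
$$
|\{\|\gamma-\mathcal Hg\|_S\ge\varepsilon\}|\le(1+\varepsilon)\ell/\alpha+CL\ell/\varepsilon^2 .
$$

*Proof.* Surround each pole by a closed arc of measure $h(a_k)/\alpha$. Whenever two arcs meet, replace them by an arc that contains both and whose measure is the sum of theirs. We end with disjoint arcs $I$ that cover the poles and satisfy $\sum_{\theta_k\in I}h(a_k)=\alpha|I|$. Put $g=|I|^{-1}\sum_{\theta_k\in I}a_k$ on each $I$, and $g=0$ elsewhere.

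For $t,t'\in I$ and $\theta\notin I$,
$$
\Big|\cot\frac{t-\theta}2-\cot\frac{t'-\theta}2\Big|\le\frac{C|I|}{\operatorname{dist}(\theta,I)^2}.
$$
The right side has integral at most $C/\varepsilon$ outside the concentric arc $(1+\varepsilon)I$. So the integral of $\|\gamma-\mathcal Hg\|_S$ outside the union of the enlarged arcs is at most $CL\ell/\varepsilon$. Chebyshev's inequality concludes. ∎

*Proof of Theorem 2.* Testing on $g=v\cos\theta$ shows that $\|\cdot\|_S\le H_ph$. Apply Lemma 5 with $\varepsilon=1/2$ and $\alpha=1/(2H_p)$. Since
$$
|\{\|\mathcal Hg\|_S\ge1/2\}|\le(2H_p\alpha)^p\,\ell/\alpha=\ell/\alpha,
$$
we get $|\{\gamma\notin\Omega_S\}|\le CH_p\ell$. This bound is trivial when $\ell\ge\alpha$. Taking $x=0$ in (3) proves the first inequality.

For the second we use Burkholder's good-$\lambda$ method [Bu], with the function $u$ of Lemma 4 and a center $x_0$. By density, let $g$ be a trigonometric polynomial. Let $\varphi$ be the polynomial map with boundary values $\mathcal Hg+ig$. Let $B_t$ be a planar Brownian motion started at $0$ and stopped on the unit circle. Write
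$$
\varphi(B_t)=X_t+iY_t,\qquad X^*=\sup_t\|X_t\|_S,\qquad Y^*=\sup_th(Y_t).
$$
Fix $\lambda>0$ and put $\delta=\rho/72$. Let $\sigma$ be the first time at which $\|X_t\|_S=\lambda$. Let $\tau\ge\sigma$ be the first time at which $\|X_t\|_S=3\lambda$, or $h(Y_t)\ge\delta\lambda$, or $|B_t|=1$. On the event $\{\sigma<\infty\}=\{X^*\ge\lambda\}$, set
$$
Z=x_0+\big(\varphi(B_\tau)-\varphi(B_\sigma)\big)/\lambda .
$$
Then $h(\operatorname{Im}Z)\le2\delta$.

If $X^*\ge3\lambda$ and $Y^*<\delta\lambda$, then $\|\operatorname{Re}Z\|_S\ge2-\|x_0\|_S>1$. In that case one of the two half-lines in the definition of $\omega(Z)$ lies in $E$, by convexity, and $\omega(Z)\ge1/2$. The strong Markov property, the plurisubharmonicity of $u$ and the relations $u(x_0)=0$, $u\le W$ give
$$
0\le\mathbb E\big[u(Z);\,\sigma<\infty\big]\le2\delta\,\mathbb P(X^*\ge\lambda)-\frac\rho2\,\mathbb P(X^*\ge3\lambda,\ Y^*<\delta\lambda).
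$$
Therefore
$$
\mathbb P(X^*\ge3\lambda)\le\tfrac1{18}\mathbb P(X^*\ge\lambda)+\mathbb P(Y^*\ge\delta\lambda).
$$
Integrating against $2\lambda\,d\lambda$ and using Doob's inequality, we obtain
$$
\int_{\mathbb T}\|\mathcal Hg\|_S^2\le\mathbb E(X^*)^2\le18\delta^{-2}\,\mathbb E(Y^*)^2\le72\delta^{-2}\int_{\mathbb T}h(g)^2 .
$$
Thus $H_2\le72^{3/2}/\rho$. ∎

**Remark 2.** For the unit ball of $\ell_p^d$ and its polar, $H_p$ is the scalar constant of M. Riesz, by Fubini's theorem. So $\rho$ is bounded below independently of $d$ when $1<p<\infty$. More generally, consider the polar pairs defined by the finite-dimensional subspaces of a Banach space. Their exponents are bounded below if and only if the Hilbert transform is bounded on $L^2$ with values in that space. By theorems of Burkholder and Bourgain (see [OY]), this is the UMD property.

### 3.2. Quadratic domains

The next statement is a counterpart of Burkholder's characterization of Hilbert spaces by biconvex functions; see [Lee].

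**Theorem 3.** *Every symmetric polar pair satisfies $\rho\le1$. Equality holds if and only if $\Omega_S$ is an ellipsoid.*

*Proof.* Let $x_0$ be a center. Lemma 2 b), applied to a line through $0$ and $x_0$, and (5) give $\rho\le(1-\|x_0\|_S^2)^{1/2}\le1$. For an ellipsoid, linear invariance and Lemma 2 a) give $\rho=1$.

Suppose that $\rho=1$. Then $x_0=0$ and $u(0)=0$. The function $G(\zeta)=\operatorname{Re}\sqrt{1-\zeta^2}$ is harmonic in the plane slit along $(-\infty,-1]$ and $[1,\infty)$. It vanishes continuously on the slits, and $G\ge|\operatorname{Im}\zeta|$. If $\|v\|_S=1$, the function
$$
\zeta\mapsto u(\zeta v)+1-G(\zeta)
$$
is subharmonic and bounded above in the slit plane. Its upper limits on the slits are nonpositive, by Lemma 4. The extended maximum principle shows that it is nonpositive. It vanishes at $0$, so it vanishes identically. Hence
$$
u(\zeta x)=\operatorname{Re}\sqrt{1-\zeta^2\|x\|_S^2}-1\qquad(x\in\Omega_S,\ |\zeta|\le1).\tag{8}
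$$

The average $U(z)=\int_{\mathbb T}u(e^{i\theta}z)$ is plurisubharmonic. By (8), it vanishes at the points $e^{i\theta}x$ with $x\in\Omega_S$. For small $z\in\mathbb C^d$, the points
$$
z+e^{2i\theta}\bar z=e^{i\theta}\,2\operatorname{Re}(e^{-i\theta}z)
$$
are of this form. The mean value inequality gives $U(z)\le0$. So the mean of $u$ over a small Euclidean ball about $0$ is at most $u(0)$. This forces the subharmonic function $u$ to be harmonic, hence smooth, in that ball.

By (8), $\|x\|_S^2=1-(1+u(x))^2$ is then smooth at $0$. A 2-homogeneous function that is smooth at $0$ is a quadratic form. ∎

### 3.3. The cube and the cross-polytope

By monotonicity, ellipsoids inscribed in the masks give a lower bound for $\rho$. The following example shows how far from the truth this bound can be.

**Theorem 4.** *Let $\Omega_S=(-1,1)^d$ and $\Omega_F=\{\sum|\xi_j|\le1\}$. Then*
$$
\rho=\frac{\pi+o(1)}{2\log d}\qquad(d\to\infty).
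$$
*Every pair of ellipsoids contained in these masks has exponent at most $d^{-1/2}$.*

*Proof.* Here $h$ and $\|\cdot\|_S$ are both the maximum norm. Fix $0<\varepsilon<1$.

**Lower bound.** Put
$$
\alpha=(1-\varepsilon)^3\frac{\pi}{2\log d},\qquad t=(1-\varepsilon)\frac\pi{2\alpha}.
$$
Let $\gamma$ be a curve of length $\ell<\alpha$, and take $g$ from Lemma 5 with $L=1$. We apply Zygmund's argument for exponential integrability [Zy, Ch. VII] to each coordinate $g_j$.

Let $\varphi_j$ be the holomorphic extension of $\mathcal Hg_j+ig_j$. Since $t|g_j|\le(1-\varepsilon)\pi/2$, the harmonic function $\operatorname{Re}\cosh(t\varphi_j)$ is positive. It is at most 1 at the origin. Fatou's lemma gives
$$
\int_{\mathbb T}\cosh(t\mathcal Hg_j)\cos(tg_j)\le1 .
$$
We also have $\int_{\mathbb T}\cos(tg_j)\ge1-\ell/\alpha$ and $\cos(tg_j)\ge\varepsilon$. Subtracting, we find
$$
\int_{\mathbb T}\big(\cosh(t\mathcal Hg_j)-1\big)\le\frac{\ell}{\alpha\varepsilon}.
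$$
Since $t(1-\varepsilon)=(\log d)/(1-\varepsilon)$, summation over $j$ gives
$$
|\{\|\mathcal Hg\|_S\ge1-\varepsilon\}|\le\frac{d}{\varepsilon\big(\cosh\frac{\log d}{1-\varepsilon}-1\big)}\cdot\frac\ell\alpha .
$$
The first factor tends to zero as $d\to\infty$, and so does $\alpha$. For large $d$, Lemma 5 therefore yields $|\{\gamma\notin\Omega_S\}|\le(1+2\varepsilon)\ell/\alpha$. This is trivial when $\ell\ge\alpha$. Hence $\rho\ge\alpha/(1+2\varepsilon)$.

**Upper bound.** By symmetry, there is a center $x_0$ with nonnegative coordinates. For $d\ge3$, now define $\alpha$ by $\frac{2\alpha}\pi\log\cot\frac\pi{2d}=1+\varepsilon$. Consider the holomorphic map with coordinates
$$
\varphi_j(\zeta)=\frac{2\alpha}\pi\log\frac{1+\zeta e^{-i\beta_j}}{1-\zeta e^{-i\beta_j}},\qquad\beta_j=\frac{2\pi j}d .
$$
We have $\varphi(0)=0$ and $|\operatorname{Im}\varphi_j|\le\alpha$. On the circle, $\operatorname{Re}\varphi_j=\frac{2\alpha}\pi\log|\cot\frac{\theta-\beta_j}2|$. Every $\theta$ lies within $\pi/d$ of some $\beta_j$, and for this $j$ we have $\operatorname{Re}\varphi_j\ge1+\varepsilon$. So $\omega(x_0+\varphi)\ge\frac2\pi\arctan(\varepsilon/\alpha)$ almost everywhere on the circle.

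Apply the mean value inequality to $u(x_0+\varphi)$, then use $u\le W$ and Fatou's lemma. This gives
$$
0\le\alpha-\rho\cdot\frac2\pi\arctan(\varepsilon/\alpha).
$$
As $d\to\infty$, we get $\rho\le(1+o(1))\alpha$. Letting $\varepsilon\to0$ in both bounds proves the asymptotic formula.

**Ellipsoids.** By symmetry and convexity, inscribed ellipsoids may be centered at the origin. Write them as $MB$ and $NB$, where $B$ is the unit ball. The rows of $M$ have length at most one, so $|\det M|\le1$. We have $|N^Tv|\le1$ for all $v\in\{\pm1\}^d$. Averaging over $v$ gives $\operatorname{tr}NN^T\le1$, hence $|\det N|\le d^{-d/2}$. The shortest semi-axis of $M^TNB$ is thus at most $d^{-1/2}$. Lemma 2 b), applied in its direction, gives $\rho(MB,NB)=\rho(B,M^TNB)\le d^{-1/2}$. ∎

## 4. The varying masks algorithm

We return to Assumption 1. For a unit vector $\psi\in L^2(\Omega_S)$, extended by zero, the concentration ratio is $\nu(\psi)=(\mathcal K_c\psi,\psi)_{L^2}$.

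### 4.1. Location of the eigenfunctions

**Proposition 1.** *For every $\delta>0$ there is $\kappa>0$ with the following property. If $c$ is large and $\psi\in L^2(\Omega_S)$ is a unit vector with $1-\nu(\psi)\le e^{-2(\rho-\kappa)c}$, then the $L^2$ norm of $\psi$ on $\{\operatorname{dist}(\cdot,\mathcal C)\ge\delta\}$ is at most $e^{-\kappa c}$.*

*Proof.* Let $K$ be the compact set of points of $\overline{\Omega_S}$ at distance at least $\delta$ from $\mathcal C$. Condition (5) fails at every point of $K$. By semicontinuity and compactness, there is $b\in(0,\rho]$ such that every $x\in K$ admits a curve with
$$
\ell(\gamma)-\rho\,|\{x+\gamma\in E\}|\le-b .
$$
Put $\kappa=b/3$, and let $f$ be the orthogonal projection of $\psi$ on $PW_c$. Then
$$
\|f\|^2_{L^2(\overline E)}\le\|f-\psi\|^2_{L^2}=1-\nu(\psi).
$$
By (1) and Lemma 3, $|f|\le c^C$ on $\mathbb R^d$ and $|f|\le c^Ce^{-(\rho-\kappa)c}$ on $E$. Lemma 1 gives $|f|\le c^Ce^{-2\kappa c}$ on $K$. Since $\|f-\psi\|_{L^2}\le e^{-2\kappa c}$, the result follows. ∎

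### 4.2. A lower bound on the required precision

Suppose that $\Omega_S$ is star-shaped about $0$. For $0<\mu\le1$, let $\phi_\mu$ be any normalized leading eigenfunction for the masks $\mu\Omega_S$ and $\mu c\Omega_F$. With these homothetic masks, Algorithm 1 of [FL] runs through increasing values of $\mu$. It records $\phi_\mu$ as the first eigenfunction as soon as
$$
|\nu(\phi_\mu)-\lambda_1(c)|\le\eta .\tag{9}
$$
We consider the continuous operator, with all eigenproblems solved exactly.

The squared error bound of [FL, Lemma 6] is $\eta/(\lambda_1-\lambda_{n+1})$. For $n=o(c^d)$, Theorem 1 shows that it is informative only when $\eta\le e^{-2\rho c+o(c)}$. The next example shows that this is a limitation of the method itself, even on a symmetric domain without holes.

**Theorem 5.** *In the plane, let $\Omega_S=B(q,1)\cup B(-q,1)$ with $q=(1/2,0)$, and let $\Omega_F$ be the closed unit disc. Then $\rho=1$ and $\mathcal C=\{q,-q\}$. For each $0<\mu_0<1$ there are $A,\kappa>0$ such that, for large $c$:*

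a) *the function $\phi_{\mu_0}$ satisfies (9) whenever $\eta\ge c^Ae^{-2\mu_0^2c}$;*

b) *for every $\mu\le\mu_0$, the projection of $\phi_\mu$ on the span of the first $\lfloor\kappa c^2\rfloor$ eigenfunctions of $\mathcal K_c$ has norm at most $e^{-\kappa c}$.*

Thus, if $\eta$ is as in a) and the schedule contains $\mu_0$, the first recorded vector is almost orthogonal to all these eigenfunctions.

*Proof.* Lemma 2 a) gives $\rho\ge1$. Let $x$ be a center, with $x_1\ge0$ by symmetry. The vertical line through $x$ meets $\overline{\Omega_S}$ in a chord of the disc centered at $q$. Lemma 2 b) and (5) give $\rho\le(1-|x-q|^2)^{1/2}$. So $\rho=1$ and $x=q$.

By scaling, $\phi_\mu(x)=\mu^{-1}\psi(x/\mu)$, where $\psi$ is a leading eigenfunction of $\mathcal K_{\mu^2c}$. The shrunken masks are contained in the original ones, so
$$
\lambda_1(\mu^2c)\le\nu(\phi_\mu)\le\lambda_1(c)<1 .
$$
Theorem 1 at bandwidth $\mu_0^2c$ gives a).

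For b), put $\delta=(1-\mu_0)/4$. The open $\delta$-neighborhoods of $\mathcal C$ and $\mu\mathcal C$ are disjoint for $\mu\le\mu_0$. Let $\kappa_1$ be the constant of Proposition 1 for this $\delta$. By Theorem 1, there is $\kappa_2>0$ such that $1-\lambda_n(c)\le e^{-2(1-\kappa_1)c}$ for $n\le\kappa_2c^2$ and large $c$. Every unit vector in the span of these eigenfunctions therefore has norm at most $e^{-\kappa_1c}$ outside the neighborhood of $\mathcal C$.

If $\mu\le\delta$, then $\phi_\mu$ vanishes outside the neighborhood of $\mu\mathcal C$. If $\mu>\delta$, Proposition 1 at bandwidth $\mu^2c$ bounds its norm outside that neighborhood by $e^{-\kappa_1\delta^2c}$. The scalar product of the two vectors is thus at most $2e^{-\kappa_1\delta^2c}$, which proves b). ∎

**Remark 3.** The number $\mu_0$ may be arbitrarily close to 1. Conversely, if $\eta\le e^{-2\rho c}$, Theorem 1 and Proposition 1 show that every vector satisfying (9) is exponentially concentrated near $\mathcal C$. In this example, $2\rho$ is therefore the exact exponent of the tolerance needed to force the output into the right place. Theorem 5 does not exclude other families of masks, such as shrinking each disc about its own center.

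## 5. Perspectives and open questions

Formula (3) replaces the commuting differential operator, for the purpose of measuring the leading cluster, whenever one mask is convex and the other is Lipschitz. It also determines a set of centers on which the leading eigenfunctions concentrate. This suggests shrinking the masks towards that set.

Several questions remain. When both masks are nonconvex, we do not know whether $c^{-1}\log(1-\lambda_1(c))$ converges. We have not determined the power of $c$ in Theorem 1, nor lower bounds for individual gaps inside the cluster. Theorem 4 shows that inscribed ellipsoids miss the exponent in large dimension, but we do not know the smallest dimension in which this happens for convex masks. Finally, our results concern the continuous operator, and the corresponding statements for the matrices of [FL] remain to be proved.
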